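# SHARE: Worst-Region Coverage for Traffic Demand under a Fixed Fleet

Claude

*Autonomous unpublished manuscript*

## Highlights

- An online method keeps every region covered on arbitrary bounded demand, given a large enough fixed fleet.
- An exact test decides which law-invariant coherent risk measures size such a fleet correctly in the long run.
- Sizing the fleet by quantiles can inflate worst-region miscoverage by a factor of about $\ln n$ in $n$ regions.

## Abstract

Adaptive conformal methods restore coverage by widening intervals after errors. When upper bounds are vehicles to be dispatched, or total length is capped, widening one interval narrows another. We study coverage in the worst of $n$ regions under a budget that binds at every step. We assume free reallocation, long horizons, and demand that does not react to the method's current random draw.

For arbitrary demand in $[0,D]$, our method covers every region at rate $1-\alpha-o(1)$ once the budget exceeds $D$ plus the sum of the regions' hindsight expected shortfalls at level $2\alpha$. More generally, a law-invariant coherent risk measure can replace this expected shortfall if and only if its value on the uniform law on $[0,1]$ is at least $1-\alpha$. For $\alpha\le1/3$, the mean plus $k$ standard deviations can replace it if and only if $k\ge\sqrt{4/(9\alpha)-1}$.

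Quantiles cannot replace it. Suppose demand is integer and some fixed allocation has miscoverage at most $\alpha$ in every region. In the worst case over $\alpha$ and the fleet size, the best online method inflates $\alpha$ by a factor between $\sum_{j\le n}1/j$ and $1+\ln n$. With any fixed larger multiple of the fleet, the factor is $(1+o(1))\ln n/\ln\ln n$.

## 1. Introduction

Intervals for short-term traffic demand are inputs to bike rebalancing and taxi dispatching. Yang et al. (2025) ask two things of them. **Validity** means that coverage holds even in the worst region of a city whose regions change at different rates. **Efficiency** means that the intervals are short. Their method, CONTINA, adjusts each region separately. Its analysis allows infinite intervals, and its efficiency is assessed by experiment.

An operator cannot let all intervals grow at once. If the upper bound for a region is the number of vehicles placed there, the upper bounds must fit within the fleet at every step. The regions then compete, and arguments that treat them one at a time no longer apply. This raises the question behind both requirements: *how large a fleet keeps every region covered when nothing is known about how demand will change?*

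With known stationary demand, the sum of the regional $(1-\alpha)$-quantiles is enough. Under arbitrary change, we show that no fixed multiple of this sum is enough for all cities. In contrast, every law-invariant coherent sizing rule that works for stationary demand continues to work.

Our contributions are of two kinds.

1. **Algorithmically.** We introduce SHARE (Shared Hard-budget Allocation with Randomized Extension). It tracks a base level for each region and divides the remaining fleet at random, favouring regions with many errors. On bounded demand, it asymptotically attains coverage $1-\alpha$ in every region if the fleet exceeds the summed expected shortfalls at level $2\alpha$ plus one region's maximal demand (Theorem 1). It needs neither $\alpha$ nor the amount of unserved demand.

2. **Theoretically.** In the same setting, we characterize the sizing rules that work among law-invariant coherent risk measures and among mean-plus-deviation rules (Theorem 2). For integer demand, we determine the worst-case price of sizing by quantiles, including the leading constants (Theorem 3).

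Section 2 reviews earlier work and the tools we use. Section 3 describes the method, Section 4 states the results, and Section 5 gives numerical examples. Section 6 concludes. All proofs are in Appendix B.

## 2. Literature review and preliminary

### 2.1 Coverage and length in online conformal prediction

Gibbs and Candès (2021) obtain long-run coverage on arbitrary sequences by error feedback. Gui et al. (2026) and Liu (2026) determine what such guarantees cost on i.i.d. data.

On arbitrary data, exact coverage is incompatible with matching the length of the best fixed valid interval (Srinivas, 2025; Yeh et al., 2026). Srinivas approximates that length at the price of a logarithmic factor in the number of errors. Yeh et al. compete with fixed decisions that make $o(T)$ errors in $T$ steps. Chen et al. (2026) control expected shortfall online by learning the threshold in formula (1) below, a device that we also use. These works treat one stream, without a budget shared between regions.

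### 2.2 Online allocation of a limited resource

Zhong et al. (2018) and Jiang et al. (2023) meet individual service levels from a pooled resource under a given demand distribution. Their resource is rationed as demand is observed. Ours is committed beforehand.

The closest adversarial result is that of Kesselheim and Singla (2020). They obtain a tight competitive ratio of order $\log n$ for the largest coordinate of a general vector cost. This gives the order of the upper bound in Theorem 3(a), but not nominal coverage. The new parts of Theorem 3 are its constants, its lower bounds for the fleet problem, and the effect of a larger fleet. Its proofs adapt the exponential potentials of Aspnes et al. (1997) and the nested sets of Azar et al. (1995).

Blackwell (1956) and Mannor et al. (2009) show in general terms that convexified benchmarks can be attained online. SHARE follows their pattern of weighting the constraints and responding to the weights. Uniform randomization is classical in Colonel Blotto games (Hart, 2008), and it is known to halve Markov's inequality (Huber, 2019). The constant in Theorem 2(b) is the one in the one-sided Vysochanskii–Petunin inequality (Mercadier and Strobel, 2021), although we do not assume unimodality.

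### 2.3 Risk measures and exponential weights

For a bounded law $P$ and $a\in(0,1]$, the expected shortfall $\mathrm{ES}_a(P)$ is the mean of the top fraction $a$ of $P$. It is nonincreasing in $a$ and satisfies (Rockafellar and Uryasev, 2002)

$$\mathrm{ES}_a(P)=\min_u\Big\{u+\frac1a\,\mathbb E_{y\sim P}(y-u)_+\Big\}.\tag{1}$$

If $P$ is supported on $[0,D]$, a minimizer lies in $[0,D]$. We let $\mathrm{ES}_0$ be the essential supremum. Throughout, $U$ is uniform on $[0,1]$, so $\mathrm{ES}_a(U)=1-a/2$.

A risk measure on bounded random variables is *coherent* if it is monotone, translation equivariant, positively homogeneous and subadditive. We work on a standard atomless probability space.

**Fact 1** (Kusuoka, 2001; Jouini et al., 2006). Every law-invariant coherent risk measure has the form $\rho=\sup_{\mu\in\mathcal M}\int \mathrm{ES}_a\,\mu(da)$ for a set $\mathcal M$ of probability measures on $[0,1]$.

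**Fact 2** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Consider $K$ actions with losses, or gains, in $[0,1]$. Exponential weights with rate $\sqrt{8\ln K/T}$ has regret at most $\sqrt{T\ln K/2}$ on every sequence of length $T$.

### 2.4 Challenges of a fixed fleet

1. **No fallback.** The method cannot issue very wide intervals in many regions at once.
2. **No saving over time.** Vehicles left idle in a quiet hour do not enlarge the fleet in a busy one.
3. **An unknown worst region.** A region that looks ordinary now may later become expensive to cover.

## 3. Method

### 3.1 Problem definition

There are $n\ge2$ regions and $T$ steps. At step $t$, a method uses the past and its own randomness to choose levels $\theta_{t,i}\ge0$. Then demands $y_{t,i}\in[0,D_i]$ are realized. Put $D=\max_iD_i$. The method **has budget $b$** if $\sum_i\theta_{t,i}\le b$ at every step, for every sequence and every random draw.

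The model has two readings.

- **Dispatch.** Here $y_{t,i}$ is the number of requests and $\theta_{t,i}$ is the number of vehicles. For integer demand, rounding $\theta_{t,i}$ down causes no additional errors.
- **Two-sided intervals.** Here $y_{t,i}$ is the distance from the observed flow to a base interval, which is extended by $\theta_{t,i}$ on each side. The total added length is at most $2b$ at every step. Inflow and outflow count as separate regions.

Let $\mathrm{err}_{t,i}=\mathbb I(y_{t,i}>\theta_{t,i})$ and $N_{t,i}=\sum_{s\le t}\mathrm{err}_{s,i}$. We use the two coverage metrics of Yang et al.:

$$\mathrm{cov}=1-\frac1{nT}\sum_iN_{T,i},\qquad \mathrm{minRC}=1-\frac1T\max_iN_{T,i}.$$

Let $P_i$ be the empirical law of $y_{1,i},\dots,y_{T,i}$. It is known only in hindsight.

### 3.2 Base levels and a shared reserve

SHARE takes a number $B>0$ and keeps base levels $q_{t,i}\in[0,D_i]$, with arbitrary initial values. The reserve and the regional shares are

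$$L_t=B-\sum_iq_{t,i},\qquad p_{t,i}=\frac{\exp(\eta N_{t-1,i})}{\sum_j\exp(\eta N_{t-1,j})},\qquad \eta=\sqrt{\frac{8\ln n}{T}}.\tag{2}$$

### 3.3 Random allocation of the reserve

Suppose $L_t\ge0$. Let $j$ be the first index with $p_{t,1}+\dots+p_{t,j}\ge1/2$. Draw $U_t$ uniformly from $[0,1]$ and set

$$\theta_{t,i}=\begin{cases}\min\{D_i,\;q_{t,i}+2p_{t,i}L_tU_t\},&i<j,\\ D_j,&i=j,\\ \min\{D_i,\;q_{t,i}+2p_{t,i}L_t(1-U_t)\},&i>j.\end{cases}\tag{3}$$

The two groups move in opposite directions, which keeps the total bounded. If $L_t<0$, set $\theta_{t,i}=Bq_{t,i}/\sum_lq_{t,l}$.

### 3.4 Dynamic updating of base levels

After step $t$, compute

$$M_t=\sum_ip_{t,i}\,\mathrm{err}_{t,i},\qquad z_{t,i}=\mathbb I(L_t\ge0,\ y_{t,i}>q_{t,i}).\tag{4}$$

With a learning rate $\gamma_i>0$ for each region, update

$$q_{t+1,i}=\operatorname{clip}_{[0,D_i]}\big(q_{t,i}+\gamma_i(z_{t,i}-2M_t)\big).\tag{5}$$

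Thus each base level tracks a quantile whose tail probability is twice the weighted error rate of the city.

When $L_t\ge0$, we have $\theta_{t,i}\ge q_{t,i}$. Hence (4) can be computed from the served demand $\min\{y_{t,i},\theta_{t,i}\}$ and the indicator $\mathrm{err}_{t,i}$.

## 4. Theoretical results

For reference levels $u_{t,i}\in[0,D_i]$, define

$$\Pi_i=\sum_{t<T}|u_{t+1,i}-u_{t,i}|,\qquad R_i=\frac{D_i^2+2D_i\Pi_i}{2\gamma_i}+2\gamma_iT.$$

**Theorem 1 (Coverage guarantee for the worst region).** *Let the demands $y_{t,i}\in[0,D_i]$ depend on the past in any way, with $U_t$ independent of the past and of $y_t$. SHARE has budget $B+D$. For $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds for all $\alpha\in(0,1/2]$ and all reference levels simultaneously. If*

$$B\ge\max_t\sum_iu_{t,i}+\frac1{2\alpha T}\Big[\sum_{t,i}(y_{t,i}-u_{t,i})_++\sum_iR_i+B\sqrt{2T\ln(1/\delta)}\Big],\tag{6}$$

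*then*

$$\mathrm{minRC}\ge1-\alpha-\sqrt{\frac{\ln n}{2T}}.$$

*In particular, with $\gamma_i=D_i/(2\sqrt T)$, it suffices that*

$$B\ge\sum_i\mathrm{ES}_{2\alpha}(P_i)+\frac{\sum_iD_i+B\sqrt{\ln(1/\delta)/2}}{\alpha\sqrt T}.\tag{7}$$

Condition (7) involves only the regional histograms. It does not depend on the order of the demands or on whether the regions peak together.

Condition (6) also allows each reference level to move at its own rate. The proof uses update (5) only through its regret $R_i$. One may therefore substitute the learner of Zhang et al. (2018), which achieves $R_i=O\big(\sqrt{TD_i(D_i+\Pi_i)}\big)$ without knowing $\Pi_i$.

An allowance of order $D$ is unavoidable. Suppose only one region has demand, equal to $D$ on a fraction $3\alpha/2$ of the steps and zero otherwise. Then $\mathrm{ES}_{2\alpha}=3D/4$, but coverage $1-\alpha$ requires a budget of $D$.

We next ask which other functions of the histograms could be used in (7).

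**Definition 1.** A function $\rho$ of a law is a **safe sizing rule at level $\alpha$** if the following holds for all $n$, all $B,D,\varepsilon>0$ and all sufficiently large $T$. Some method with budget $B+D+\varepsilon$ has $\mathbb E\,\mathrm{minRC}\ge1-\alpha-\varepsilon$ on every fixed demand sequence in $[0,D]$ with $\sum_i\rho(P_i)\le B$.

**Theorem 2 (Characterization of safe sizing rules).** *Let $\alpha\in(0,1/2]$.*

*(a) A law-invariant coherent risk measure $\rho$ is safe if and only if*

$$\rho(U)\ge1-\alpha.$$

*In particular, $\mathrm{ES}_a$ is safe if and only if $a\le2\alpha$.*

*(b) For $\alpha\le1/3$ and $k\ge0$, the rule $\mathrm{mean}+k\cdot\mathrm{sd}$ is safe if and only if $k\ge\sqrt{4/(9\alpha)-1}$.*

*(c) If only deterministic methods are allowed, $\mathrm{ES}_a$ is safe if and only if $a\le\alpha$.*

The necessity in (a) is proved with i.i.d. demand from a known law. So for coherent rules, arbitrary change imposes no condition beyond the stationary one. Part (c) shows that the factor 2 in Theorem 1 requires randomization.

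Quantiles are not coherent, and for them change is costly. In the next theorem, demands are nonnegative integers with no upper bound assumed.

**Definition 2.** A sequence is **$(B,\alpha)$-feasible** if some fixed allocation $u\ge0$ with $\sum_iu_i\le B$ makes at most $\alpha T$ errors in each region. For $c\ge1$, let $\kappa_c(n)$ be the infimum of the numbers $\kappa$ with the following property. For every $\alpha\in(0,1)$ and integer $B\ge1$, there are methods with budget $cB$ such that

$$\mathbb E[1-\mathrm{minRC}]\le\kappa\alpha+o(1)\qquad(T\to\infty),$$

uniformly over $(B,\alpha)$-feasible sequences. The methods may know $\alpha$, $B$ and $T$.

**Theorem 3 (The price of sizing by quantiles).** *Let $H_n=\sum_{j=1}^n1/j$.*

*(a) With the same fleet,*

$$H_n\le\kappa_1(n)\le1+\ln n.$$

*In contrast, $\mathbb E\,\mathrm{cov}\ge1-\alpha-o(1)$ is attainable with budget $B$ on all $(B,\alpha)$-feasible sequences.*

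*(b) For every fixed $c>1$, as $n\to\infty$,*

$$\kappa_c(n)=(1+o(1))\frac{\ln n}{\ln\ln n}.$$

*(c) Fix $\alpha\in(0,1)$, $c\ge1$ and $\varepsilon>0$. There are $n$ and $B$ such that, for all large $T$, every method with budget $cB$ has $\mathbb E\,\mathrm{minRC}\le\varepsilon$ on some $(B,\alpha)$-feasible sequence with demands at most $B$.*

The bounds in (a) differ by less than $0.43$. They separate the two metrics: average coverage can match the best fixed allocation, while worst-region coverage cannot. The lower bound in (a) uses a small $\alpha$ and a large fleet. Part (c) holds for every fixed $\alpha$. It implies that no multiple of a quantile with positive tail probability is a safe rule.

## 5. Numerical examples

We report no experiments on data. The table evaluates the rules at $\alpha=0.1$ for three idealized histogram shapes. It omits the allowance $D$ and the finite-horizon terms.

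| Rule | Safe? | Uniform on $[0,1]$ | Exponential, mean 1 | Normal |
|---|---|---|---|---|
| 90% quantile | No | 0.90 | 2.30 | mean + 1.28 sd |
| $\mathrm{ES}_{0.2}$ | Yes | 0.90 | 2.61 | mean + 1.40 sd |
| mean + 1.86 sd | Yes | 1.04 | 2.86 | mean + 1.86 sd |
| $\mathrm{ES}_{0.1}$ | Yes, even deterministically | 0.95 | 3.30 | mean + 1.75 sd |

For normal histograms, $0.12$ standard deviations per region above the quantile therefore suffice against arbitrary change.

Quantile sizing can fail in a city of realistic size. Take $J=2$, $r=14$ and $\tau=0.1$ in the proof of Theorem 3(b), which gives 196 regions. A fixed allocation covers every region at least 90% of the time. No online method with the same fleet can guarantee a long-run worst-region coverage of 81.5%. This is below the 85% threshold that Yang et al. use for validity.

## 6. Conclusion

Worst-region coverage can be guaranteed under a budget that binds at every step. For bounded demand and long horizons, the summed expected shortfalls at level $2\alpha$ suffice, up to one region's maximal demand. A single evaluation on the uniform law decides the same question for any law-invariant coherent rule.

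Several questions remain. Our model does not charge for moving vehicles, and random allocations may move many. We do not claim that the finite-horizon terms in Theorem 1 are optimal. The exact value of $\kappa_1(n)$ is open. Finally, Theorems 1 and 3 use different methods, and we do not know whether one method can attain both guarantees.

## Appendix A. Implementation details

**Algorithm 1 (SHARE).** The inputs are $B$, $T$, the bounds $D_i$ and the rates $\gamma_i$. Set $N_{0,i}=0$ and choose $q_{1,i}\in[0,D_i]$. For $t=1,\dots,T$:

1. Compute the reserve and the shares by (2).
2. If $L_t\ge0$, allocate by (3). Otherwise, allocate $B$ in proportion to the base levels.
3. Observe the served demands and the error indicators.
4. Compute (4), update the base levels by (5), and update the error counts.

Each step takes $O(n)$ operations and at most one random number.

## Appendix B. Proofs

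### B.1 Proof of Theorem 1

Let $\mathbb E_t$ denote expectation over the random draw at step $t$, given the past and $y_t$. Define

$$X_t=2(L_t)_+\,(M_t-\mathbb E_tM_t).$$

**Lemma 1.** *At every step, $\sum_i\theta_{t,i}\le B+D$ and*

$$2L_tM_t\le X_t+\sum_iz_{t,i}(y_{t,i}-q_{t,i}).\tag{8}$$

*Proof.* If $L_t<0$, the levels sum to $B$. The left side of (8) is then nonpositive and the right side is zero.

Let $L_t\ge0$. The groups $i<j$ and $i>j$ each have total share at most $1/2$. Hence

$$\sum_i\theta_{t,i}\le\sum_iq_{t,i}+L_tU_t+L_t(1-U_t)+D=B+D.$$

Region $j$ makes no error. Since $y_{t,i}\le D_i$, any other region makes an error only if a uniform variable on $[0,2p_{t,i}L_t]$ is smaller than $y_{t,i}-q_{t,i}$. Therefore

$$2p_{t,i}L_t\,\mathbb E_t\mathrm{err}_{t,i}\le(y_{t,i}-q_{t,i})_+=z_{t,i}(y_{t,i}-q_{t,i}).$$

Summing over $i$ gives (8). ∎

The next lemma is the standard bound for online gradient descent (Zinkevich, 2003).

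**Lemma 2.** *For all reference levels, $\sum_t(2M_t-z_{t,i})(q_{t,i}-u_{t,i})\le R_i$.*

*Proof.* Drop the index $i$ and put $g_t=2M_t-z_t$, so that $|g_t|\le2$. Clipping does not increase the distance to $u_t$. Hence

$$g_t(q_t-u_t)\le\frac{(q_t-u_t)^2-(q_{t+1}-u_t)^2}{2\gamma}+2\gamma.$$

Sum over $t$, using $(q_1-u_1)^2\le D_i^2$ and

$$(q_{t+1}-u_{t+1})^2-(q_{t+1}-u_t)^2\le2D_i|u_{t+1}-u_t|.\qquad∎$$

*Proof of Theorem 1.* The budget follows from Lemma 1. Fact 2, with the regions as actions and their errors as gains, gives

$$\max_iN_{T,i}\le\sum_tM_t+\sqrt{T\ln n/2}.\tag{9}$$

Put $L=B-\max_t\sum_iu_{t,i}$. Since $M_t\ge0$,

$$2LM_t\le2\Big(B-\sum_iu_{t,i}\Big)M_t=2L_tM_t+2M_t\sum_i(q_{t,i}-u_{t,i}).$$

For $z\in\{0,1\}$ we have $z(y-q)\le(y-u)_+-z(q-u)$. Combining this with (8),

$$2LM_t\le X_t+\sum_i(y_{t,i}-u_{t,i})_++\sum_i(2M_t-z_{t,i})(q_{t,i}-u_{t,i}).$$

By Lemma 2, on every path and for all reference levels,

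$$2L\sum_tM_t\le\sum_tX_t+\sum_{t,i}(y_{t,i}-u_{t,i})_++\sum_iR_i.\tag{10}$$

The $X_t$ are martingale differences, each confined conditionally to an interval of length $2B$. By the Azuma–Hoeffding inequality, $\sum_tX_t\le B\sqrt{2T\ln(1/\delta)}$ with probability at least $1-\delta$. This event does not depend on $\alpha$ or $u$.

On this event, (6) implies that $L>0$ and that the right side of (10) is at most $2\alpha TL$. So $\sum_tM_t\le\alpha T$, and (9) gives the coverage bound.

For (7), let $u_{t,i}$ be a constant minimizer in (1) for $P_i$ at level $2\alpha$. Then $\Pi_i=0$ and $R_i=2D_i\sqrt T$, and (6) becomes (7). ∎

### B.2 Proof of Theorem 2

We need two lemmas. The first is a classical rearrangement argument (compare Hsu, 1984).

**Lemma 3.** *Any $n$ laws on $[0,D]$ have a coupling $(\theta_1,\dots,\theta_n)$ with $\sum_i\theta_i\le\sum_i\mathbb E\theta_i+D$.*

*Proof.* We show by induction that the sum can be confined to an interval of length $D$. This suffices, because that interval contains the mean of the sum.

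Let $F$ be the quantile function of the current partial sum, and $G$ that of the next law. Couple them as $F(U)$ and $G(1-U)$. Draw the earlier coordinates from their conditional law given their sum. As $U$ increases, the first term rises by at most $D$ and the second falls by at most $D$. Any two values of the new sum therefore differ by at most $D$. ∎

The second lemma concerns a random sequence that we call a **cascade**. Fix integers $J\ge1$ and $r\ge2$, a fraction $\tau\in(0,1/J]$, and $n\ge r^J$.

- Let $A_1$ be a set of $r^J$ regions.
- Let $A_{j+1}$ be a uniformly random subset of $A_j$ of size $|A_j|/r$. Then $A_{J+1}$ is a single region $i^*$.
- There are $J$ stages of $\lfloor\tau T\rfloor$ steps each. In stage $j$, the demands in $A_j$ are independent and uniform on $\{1,\dots,r^j\}$.
- All other demands are zero.

**Lemma 4.** *On a cascade, every method with budget $b$ satisfies*

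$$\mathbb E N_{T,i^*}\ge J\lfloor\tau T\rfloor\big(1-b/r^{J+1}\big).$$

*Proof.* Consider a step $t$ of stage $j$. Condition on $A_1,\dots,A_j$, the past and the allocation $\theta_t$. Then $i^*$ is uniform on $A_j$, independently of $y_t$. Region $i\in A_j$ makes an error with probability at least $1-\theta_{t,i}/r^j$. Average over $A_j$, use $|A_j|r^j=r^{J+1}$, and sum over the steps. ∎

*Proof of Theorem 2(a), sufficiency.* Suppose $\rho(U)\ge1-\alpha$. By Fact 1 and the identity $\mathrm{ES}_a(U)=1-a/2$, some $\mu\in\mathcal M$ has mean at most $2\alpha+\varepsilon/2$.

Round each level up to the grid $\{1/K,\dots,1\}$, where $K\ge2/\varepsilon$ is an integer. This can only decrease the expected shortfalls. We obtain finitely many levels $a_k>0$ and probabilities $\mu_k$ with

$$\sum_k\mu_k\mathrm{ES}_{a_k}\le\rho,\qquad \bar a:=\sum_k\mu_ka_k\le2\alpha+\varepsilon.$$

Modify SHARE to keep one base level $q_{t,i,k}\in[0,D]$ for each region and each $k$. The shares and $M_t$ are defined as before, and

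$$L_t=B+\varepsilon-\sum_{i,k}\mu_kq_{t,i,k}.$$

If $L_t<0$, allocate nothing. Otherwise, give $\theta_{t,i}$ the law of

$$\min\{D,\;q_{t,i,k}+2(a_k/\bar a)\,p_{t,i}L_tU\},$$

where $k$ is drawn from $(\mu_k)$ independently of $U$. These laws have total mean at most $B+\varepsilon$. Coupling them by Lemma 3 gives budget $B+D+\varepsilon$.

Let $z_{t,i,k}=\mathbb I(L_t\ge0,\ y_{t,i}>q_{t,i,k})$. The bound on the error probability in Lemma 1 uses only the marginal law of $\theta_{t,i}$. It now gives

$$2L_tM_t\le X_t+\sum_{i,k}\mu_k\frac{\bar a}{a_k}z_{t,i,k}(y_{t,i}-q_{t,i,k}).$$

Update $q_{t,i,k}$ as in (5), with increment $T^{-1/2}\big((\bar a/a_k)z_{t,i,k}-2M_t\big)$. By the proof of Lemma 2, its regret against a constant is $O(\sqrt T)$, uniformly over sequences.

Fix a sequence with $\sum_i\rho(P_i)\le B$. Let $u_{i,k}$ minimize (1) for $P_i$ at level $a_k$, and put

$$L=B+\varepsilon-\sum_{i,k}\mu_ku_{i,k},\qquad W=\sum_{t,i,k}\frac{\mu_k}{a_k}(y_{t,i}-u_{i,k})_+.$$

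The hypothesis gives $L\ge\varepsilon+W/T$. The derivation of (10) gives

$$2L\sum_tM_t\le\sum_tX_t+\bar aW+O(\sqrt T).$$

Take expectations and divide by $2LT$. Together with (9), this yields

$$\mathbb E[1-\mathrm{minRC}]\le\bar a/2+O(T^{-1/2}),$$

which is at most $\alpha+\varepsilon$ for large $T$.

*Proof of Theorem 2(a), necessity.* Use a cascade with $J=1$, $\tau=1$ and $n=D=r$. The demands are then i.i.d. uniform on $\{1,\dots,r\}$.

With probability tending to one, every empirical distribution function is uniformly within $1/r$ of the true one. On that event, each $P_i$ is stochastically smaller than the law of $rU+2$. Coherence and law invariance then give $\rho(P_i)\le r\rho(U)+2$.

Apply Definition 1 with $B=r^2\rho(U)+2r$ and $\varepsilon\le1$. If $\rho$ is safe, Lemma 4 yields, as $T\to\infty$,

$$\alpha+\varepsilon\ge1-\rho(U)-\frac{3r+1}{r^2}.$$

Let $\varepsilon\to0$ and $r\to\infty$.

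*Proof of Theorem 2(b).* Put $\tau=3\alpha$ and $k_0=\sqrt{4/(3\tau)-1}$. Let $Q(s)$ be the $(1-s)$-quantile of $P$, and define

$$\rho_w(P)=\int_0^1Q(s)w(s)\,ds,\qquad w(s)=\frac{2(\tau-s)_+}{\tau^2}.$$

The probability density $w$ is nonincreasing. So $\rho_w$ is a mixture of expected shortfalls and is coherent. Since $\rho_w(U)=1-\tau/3=1-\alpha$, it is safe by (a).

We have $\int w^2=4/(3\tau)$. The Cauchy–Schwarz inequality gives

$$\rho_w-\mathrm{mean}=\int_0^1(w-1)(Q-\mathrm{mean})\le k_0\cdot\mathrm{sd}.$$

A rule that dominates a safe rule is safe. This proves sufficiency.

Now let $k<k_0$. Use a cascade with $J=1$, this $\tau$, and $n=D=r$. Rescale the demands by $1/r$, and let $T\to\infty$ and then $r\to\infty$. Each histogram converges to the law that is uniform on $[0,1]$ with probability $\tau$ and zero otherwise. This law has mean $\tau/2$ and standard deviation $k_0\tau/2$. Choose $\beta$ with

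$$\frac\tau2(1+kk_0)<\beta<\frac\tau2(1+k_0^2)=\frac23.$$

For large $r$, the values of the rule sum to at most $B=\beta r^2$ with probability tending to one. By Lemma 4, every method with budget $B+r+1$ has limiting worst-region miscoverage at least

$$\tau\big(1-\beta-(r+1)/r^2\big).$$

For large $r$ this exceeds $\tau/3=\alpha$, so the rule is not safe.

*Proof of Theorem 2(c).* For sufficiency it is enough to treat $a=\alpha$. Run SHARE with $B+\varepsilon$ in place of $B$. Replace (3) by $\theta_{t,i}=\min\{D,q_{t,i}+p_{t,i}L_t\}$, replace $2M_t$ by $M_t$ in (5), and take $\gamma_i=T^{-1/2}$.

When $L_t\ge0$, an error implies $y_{t,i}-q_{t,i}>p_{t,i}L_t$. So $L_tM_t\le\sum_iz_{t,i}(y_{t,i}-q_{t,i})$ at every step. Let $u_i$ minimize (1) for $P_i$ at level $\alpha$, and put $L=B+\varepsilon-\sum_iu_i$. If $\sum_i\mathrm{ES}_\alpha(P_i)\le B$, then $L\ge\varepsilon$ and, as in (10),

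$$L\sum_tM_t\le\sum_{t,i}(y_{t,i}-u_i)_++O(\sqrt T)\le\alpha TL+O(\sqrt T).$$

Now apply (9).

For necessity, let $\alpha<\alpha'<a$, $D=1$ and $\varepsilon\le1$. Given a deterministic method with budget at most $B+2$, set $y_{t,i}=\min\{1,\theta_{t,i}+1/n\}$ for $t\le\alpha'T$, and zero afterwards. This defines a fixed sequence.

The total demand at each step is at most $B+3$. Taking $u=0$ in (1) gives

$$\sum_i\mathrm{ES}_a(P_i)\le\alpha'(B+3)/a,$$

which is at most $B$ for large $B$. At each step $t\le\alpha'T$, all but at most $B+2$ regions make an error. Hence

$$1-\mathrm{minRC}\ge(\alpha'-1/T)\big(1-(B+2)/n\big).$$

This exceeds $\alpha+\varepsilon$ when $\varepsilon$ is small and $n,T$ are large. ∎

### B.3 Proof of Theorem 3

In the upper bounds, $u$ denotes an allocation witnessing feasibility. Since demands are integers, we may take $u$ to be integer.

*Part (a), upper bound.* Put $m=\alpha T$, $w(x)=\min\{e^x,n\}$ and $f(x)=\int_0^xw$. Direct integration gives

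$$f(x)-w(x)=-1+n(x-\ln n)_+.\tag{11}$$

There are at most $(B+1)^n$ integer allocations with total at most $B$. Sample $\theta_t$ from exponential weights over them, with losses

$$\ell_t(\theta)=\sum_iw(N_{t-1,i}/m)\,\mathbb I(y_{t,i}>\theta_i)\in[0,n^2].$$

By Fact 2,

$$\mathbb E\sum_t\ell_t(\theta_t)\le\mathbb E\sum_t\ell_t(u)+O(\sqrt T).$$

Write $x_i=N_{T,i}/m$. The function $w$ is nondecreasing and at most $n$, so

$$\sum_t\ell_t(\theta_t)=\sum_i\sum_{k=0}^{N_{T,i}-1}w(k/m)\ge m\sum_if(x_i)-n^2.$$

The allocation $u$ makes at most $m$ errors in each region, so $\sum_t\ell_t(u)\le m\sum_iw(x_i)$. Combining these bounds with (11),

$$\mathbb E\sum_i(x_i-\ln n)_+\le1+o(1).$$

Therefore $\mathbb E\max_ix_i\le1+\ln n+o(1)$, as required.

With $w\equiv1$, the same method makes at most $n\alpha T+O(\sqrt T)$ errors in total, in expectation. This proves the statement about $\mathrm{cov}$.

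*Part (a), lower bound.* Define

$$d_l=n^{n-l},\qquad b_j=\sum_{l\le j}d_l,\qquad b_0=0,\qquad B=\sum_{j=1}^nb_{j-1}=\sum_{l=1}^n(n-l)d_l.$$

Order the regions uniformly at random as $i_1,\dots,i_n$. Use $n$ stages of $\lfloor T/n\rfloor$ steps, followed by zero demand. Each step is independently a *surge* with probability $\pi=(1-\varepsilon)n\alpha$, where $\alpha\le1/n$ and $\varepsilon\in(0,1)$. In stage $j$:

- region $i_l$ with $l<j$ has demand $b_{l-1}$;
- the *active* regions $i_j,\dots,i_n$ have demand $b_j$ at a surge and $b_{j-1}$ otherwise.

The fixed allocation $u_{i_l}=b_{l-1}$ has total $B$. It errs in region $i_l$ only at the surges of stage $l$. The sequence is therefore $(B,\alpha)$-feasible with probability tending to one.

At a surge in stage $j$, the total demand minus $B$ equals

$$d_j-\sum_{l>j}(n-l)d_l\ \ge\ n^{n-j}-(n-1)\sum_{k=0}^{n-j-1}n^k=1.$$

So no allocation with total at most $B$ covers a surge.

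Call a step *exposed* if the allocation does not cover the non-surge demand vector of its stage. An exposed step always produces an error. At any other step of stage $j$, some active region has a level below $b_j$. Given the active set, the past and the allocation, $i_n$ is uniform among the $n-j+1$ active regions. It therefore errs with probability at least $\pi/(n-j+1)$. With $Z$ the number of exposed steps,

$$\mathbb EN_{T,i_n}\ge\pi\big(\lfloor T/n\rfloor H_n-\mathbb EZ\big).$$

Suppose the method attains the factor $\kappa$. Then $\mathbb E\max_iN_{T,i}\le\kappa\alpha T+o(T)$, and so $\mathbb EZ\le n\kappa\alpha T+o(T)$. Dividing by $\alpha T$ and letting $T\to\infty$ gives

$$\kappa\ge(1-\varepsilon)(H_n-n^2\kappa\alpha).$$

Let $\alpha\to0$ and $\varepsilon\to0$.

*Part (b), upper bound.* Put $m=\lfloor\alpha T\rfloor$ and $S=(c-1)B$, and fix $a>1$. Each region keeps a base level $q_i$ and a count $k_i$ of completed epochs. Both start at zero. Allocate

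$$\theta_i=q_i+Sp_i,\qquad p_i=\frac{a^{k_i}}{\Phi},\qquad\Phi=\sum_ja^{k_j}.$$

An epoch of region $i$ ends when it has accumulated $m+1$ errors. At that moment, set $q_i$ to the level $\theta_i$ just used and increase $k_i$ by one. If $\sum_iq_i$ ever exceeds $B$, allocate nothing from then on. The method has budget $cB$.

We claim that $q_i\le u_i$ throughout a feasible sequence. During an epoch, $q_i$ and $k_i$ are constant and $\Phi$ is nondecreasing, so $\theta_i$ is nonincreasing. All $m+1$ missed demands thus exceed the last level used. At most $m$ of them exceed $u_i$, so that level is below $u_i$. This proves the claim, and the method never stops.

Each completed epoch raises $q_i$ by $Sp_i$. The shares $p_i$ at all completions therefore sum to at most $B/S=1/(c-1)$. A step at which the regions in a set $I$ complete epochs multiplies $\Phi$ by $1+(a-1)\sum_{i\in I}p_i$. Hence

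$$a^{k_i}\le\Phi\le n\exp\Big(\frac{a-1}{c-1}\Big).$$

Since $N_{T,i}\le(k_i+1)(m+1)$,

$$\kappa_c(n)\le1+\frac{\ln n+(a-1)/(c-1)}{\ln a}.$$

The choice $a=1+(c-1)\ln n/\ln\ln n$ gives $(1+o(1))\ln n/\ln\ln n$.

*Part (b), lower bound, and part (c).* Use a cascade with $J\ge2$ and $\tau\le\alpha$. Give the fixed level $r^{j-1}$ to each region whose last stage with positive demand is $j\ge2$. Give zero to the other regions. Each region then errs in at most one stage, and the levels sum to at most

$$\sum_{j=2}^J|A_j|\,r^{j-1}=(J-1)r^J=:B.$$

So every realization is $(B,\alpha)$-feasible, and all demands are at most $B$. By Lemma 4, for every method with budget $cB$ there is a realization with

$$\mathbb E[1-\mathrm{minRC}]\ge J\tau\Big(1-\frac{c(J-1)}r\Big)-o(1).\tag{12}$$

For $\varepsilon\in(0,1)$, take $r=\lceil2cJ/\varepsilon\rceil$. The bracket in (12) is then at least $1-\varepsilon/2$.

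For (b), let $J=\lfloor(1-\varepsilon)\ln n/\ln\ln n\rfloor$ and $\tau=\alpha=1/J$. Then $r^J\le n$ for large $n$, and (12) gives $\kappa_c(n)\ge(1-\varepsilon/2)J$. Since $\varepsilon$ is arbitrary, this matches the upper bound.

For (c), let $J=\lceil1/\alpha\rceil$, $\tau=1/J$ and $n=r^J$. Then (12) gives $\mathbb E\,\mathrm{minRC}\le\varepsilon/2+o(1)$. ∎
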